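\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{remark}{\bf Remark}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{problem}{\bf Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\md}{\mathcal{D}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\Sec}{\mathrm{Sec}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\im}{\mathrm{i}}

\title{\LARGE \bf Universality and Undecidability for Generic High-Dimensional Switched Linear Systems in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

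\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the initial states from which a stable switched linear system can reach a polytope lying between two sublevel sets of a polyhedral Lyapunov function. In discrete time they form a finite union of polyhedra. We show that in continuous time, under arbitrary switching, sections of this set can be arbitrary open sets, even for generic dynamics. Fix $k\ge1$ and a number of modes $m\ge2$. In all sufficiently large dimensions, every stable system outside a proper algebraic set has a $k$-dimensional cube of initial states in which each open subset is exactly the part that can reach a suitable open polytope. For rational data, the subsets obtained are exactly the effectively open ones. The polytope is adapted to the system and touches the cube. For each such system, one polytope rules out a finite time-abstract bisimulation. For each rational one, verification is undecidable, even for a half-space and an arbitrarily short horizon. The dimension bound is very large, but a weaker obstruction holds from dimension four on: for a generic pair of modes, the set of transition matrices over a short time defines the integers.
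\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A finite bisimulation turns temporal logic verification and synthesis for a dynamical system into graph problems, with no loss of accuracy. Aydin Gol, Ding, Lazar and Belta \cite{GDLB}, extending \cite{DLB}, constructed one for every discrete-time switched linear system with a polyhedral Lyapunov function, in the region between two sublevel sets. The largest sets of initial states satisfying a co-safe formula are then finite unions of polyhedra. Many switched plants, however, evolve in continuous time. There the same Lyapunov functions exist \cite{MP}, and they still bound the time spent between two sublevel sets. It is natural to hope for an exact theory in this setting too, at least for generic dynamics.

In this paper, we show that the opposite holds. Fix $k\ge1$ and a number of modes $m\ge2$, and let the dimension be large enough. For \emph{every} stable system outside a proper algebraic set, we prove the following.
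\begin{itemize}
\item On a suitable $k$-dimensional cube of initial states, every open set is the satisfying set of ``eventually $\mr$'' for some open polytope $\mr$. With rational data, the sets that occur are exactly the effectively open ones (Thm.~\ref{thm:main}).
\item For some $\mr$, there is no finite time-abstract bisimulation (Prop.~\ref{prop:nobis}).
\item If the system is rational, its verification problem is undecidable. The system, the initial state and a short horizon are fixed, and the only input is a half-space (Thm.~\ref{thm:undec}).
\end{itemize}
These statements are generic in the dynamics, not in the observation, and the dimensions they need are astronomical. We therefore also prove a weaker statement in low dimension. For $n\ge4$ and a generic pair of $n\times n$ modes, the set of transition matrices over any sufficiently short time defines the integers (Thm.~\ref{thm:four}).

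In continuous time, the main source of finite bisimulations for linear dynamics is o-minimality \cite{LPS}, while incrementally stable switched systems have approximate ones \cite{GPT}. On the negative side, time-bounded reachability is undecidable for some classes of hybrid automata with guards \cite{BDGORW}. Equations in products of matrix exponentials are undecidable \cite{OPSW}, and so is uniform stability of continuous-time switched linear systems \cite{stab}. Linear systems with constrained additive inputs are studied in \cite{DP}. Reachable sets that are not subanalytic go back to \cite{LS}. The undecidability results above are obtained by building dynamics that encode a given problem. Here the dynamics are given, and only the observation is built.

Our approach reads integers from the frequencies of the switching signal. Certain iterated integrals of the signal are the moments of a positive measure supported on squared Fourier frequencies. Signs of polynomials in these moments test whether a Diophantine equation has a solution. The tests are homogeneous in time, so they survive when the signal is compressed to a short interval. On a short interval, a generic system of high dimension reproduces them as linear functions of its state.

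Three earlier ideas are close to this one. Hatami and Norin \cite{HN} encoded Hilbert's tenth problem in a region of graph densities with countably many extreme points. The $\pi$-test of periodic control \cite{BFG} diagonalizes a second variation by Fourier series. Agrachev and Gauthier \cite{AG} passed from nilpotent models to generic systems to show that generic sub-Riemannian distances of large codimension are not subanalytic. We combine ideas of these three kinds to identify exactly which sets occur.

Sec.~\ref{sec:prelim} collects the tools and Sec.~\ref{sec:problem} states the problem. The universality theorem is proved in Sec.~\ref{sec:gen}, and its consequences are drawn in Sec.~\ref{sec:verif}. Sec.~\ref{sec:four} treats transition matrices, and Sec.~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prelim}

An \emph{open polytope} is a nonempty bounded intersection of finitely many open half-spaces. It is \emph{rational} if the half-spaces have rational coefficients. Openness of subsets of $[0,1]^k$ refers to the relative topology. The imaginary unit is $\im$.

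\subsection{Bisimulations and definable sets}

Consider a transition system with labeled transitions $x\stackrel{i}{\to}x'$ and an observation map. An equivalence relation $\sim$ on its states is a \emph{bisimulation} if equivalent states have the same observation, and if $x\sim y$ and $x\stackrel{i}{\to}x'$ imply $y\stackrel{i}{\to}y'$ for some $y'\sim x'$. It is \emph{finite} if it has finitely many classes.

A set $\mg\subseteq\R^N$ \emph{defines} another set if the latter is described by a first-order formula over $(\R,+,\cdot,<,\mg)$ with real parameters. An expansion of the real field is \emph{o-minimal} if each of its definable subsets of $\R$ is a finite union of points and intervals. The expansion $\R_{\rm an}$ by analytic functions restricted to compact boxes is o-minimal \cite{DM}.

\subsection{Effectively open sets}

\begin{definition}
A set $U\subseteq[0,1]^k$ is \emph{effectively open} if it is the intersection of $[0,1]^k$ with the union of a recursively enumerable family of rational open boxes. We write $U_N$ for the set given by the $N$-th program, $N\ge1$.
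\end{definition}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form \cite{Mat}.

\begin{theorem}\label{thm:dprm}
For each recursively enumerable $E\subseteq\Z^l$ there is a polynomial $Q$ with integer coefficients such that $a\in\Z^l$ belongs to $E$ if and only if $Q(a,a')=0$ for some integer vector $a'$.
\end{theorem}

\subsection{Lyapunov functions and iterated integrals}

Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t),\quad \sigma(t)\in\Sigma=\{1,\dots,m\},
\end{equation}
where $x(t)\in\R^n$ and $m\ge2$. A \emph{signal} $\sigma$ is piecewise constant, with finitely many switches in each bounded interval. No dwell time is imposed.

Let $L$ have full column rank. We call $V(x)=\|Lx\|_\infty$ a \emph{polyhedral Lyapunov function} with rate $\gamma>0$ if
\begin{equation}\label{eq:lf}
V(x(t))\le e^{-\gamma t}V(x(0))
\end{equation}
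along all trajectories. We call \eqref{eq:sys} \emph{stable} if such a function exists. By \cite{MP}, this is equivalent to uniform exponential stability under arbitrary switching. It is also equivalent to the solvability of $LA_i=Q_iL$, $i\in\Sigma$, with $L$ of full column rank and each $Q_i$ strictly row diagonally dominant with negative diagonal. The last condition survives small changes of $L$ and the $A_i$. Hence the stable systems form an open set, and $L$ can be taken rational.

For words $w$ over $\Sigma$, define $A_\emptyset=I$, $A_{iw}=A_iA_w$, $S_\emptyset=1$, and
\[
S_{iw}(\sigma,T)=\int_0^T \mathbf 1_{\{\sigma(t)=i\}}\,S_w(\sigma,t)\,dt .
\]
Then $S_w\ge0$, and induction and Picard iteration give
\begin{equation}\label{eq:series}
\sum_{|w|=l}S_w=\frac{T^l}{l!},\qquad x(T)=\sum_w S_w(\sigma,T)A_wx(0).
\end{equation}

\begin{definition}
A \emph{form of degree $d$} is a real linear combination $H(\sigma,T)$ of the $S_w$ with $|w|=d$.
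\end{definition}

The following facts are classical \cite{Chen,Ree}.

\begin{proposition}\label{prop:forms}
The product of forms of degrees $d$ and $d'$ is a form of degree $d+d'$. If $H$ has degree $d$, then $\int_0^TH(\sigma,t)\,dt$ has degree $d+1$. Both operations preserve rational coefficients and are computable. Moreover,
\begin{equation}\label{eq:scale}
H(\sigma(\cdot/T),T)=T^dH(\sigma,1),\qquad T>0.
\end{equation}
\end{proposition}
\begin{proof}
The product $S_{iw}S_{jw'}$ is the integral of $\mathbf 1_{\{\sigma=i\}}S_wS_{jw'}+\mathbf 1_{\{\sigma=j\}}S_{iw}S_{w'}$, so the first claim follows by induction on $d+d'$. The integral of $S_w$ is $\sum_iS_{iw}$. A change of variables gives \eqref{eq:scale}.
\end{proof}

\section{PROBLEM FORMULATION}\label{sec:problem}

Let \eqref{eq:sys} be stable and let $0<\Gamma_\md<\Gamma_\mx$. As in \cite{GDLB}, the working set is $\mx=\{V\le\Gamma_\mx\}$ and the target set is $\md=\{V\le\Gamma_\md\}$. Every trajectory from $\mx$ stays in $\md$ from time $T_{\max}=\gamma^{-1}\log(\Gamma_\mx/\Gamma_\md)$ on. We observe a single open polytope $\mr\subseteq\mx\setminus\md$.

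\begin{definition}\label{def:embed}
The \emph{time-abstract embedding} $\mathcal T_e(\mr)$ has state set $\mx$. It has a transition $x\stackrel{i}{\to}x'$ whenever $x'=e^{tA_i}x$ for some $t\ge0$. The observation of a state records whether it lies in $\mr$, in $\md$, or in neither.
\end{definition}

Let $\mx^S(\mr)$ be the set of states in $\mx$ from which some trajectory visits $\mr$. It is the largest satisfying set for synthesis from the formula $\mathsf F\,\mr$ (``eventually $\mr$''). Its complement $\mx^{AS}(\mr)$ in $\mx$ is the largest set from which $\neg\mr\,\mathsf U\,\md$ (``avoid $\mr$ until $\md$'') holds under arbitrary switching.

\begin{definition}
A \emph{$k$-cube} is a set $K=v([0,1]^k)$ with a parametrization $v(\theta)=v_0+\sum_{i=1}^k\theta_iv_i$. It is \emph{$s$-free} if the vectors
\[
A_wv_i,\qquad |w|\le s,\quad 0\le i\le k,
\]
are linearly independent. A $0$-cube is a single state.
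\end{definition}

We say that the \emph{data are rational} if the $A_i$, $L$, $\Gamma_\mx$, $\Gamma_\md$ and the $v_i$ are rational.

\begin{example}\label{ex:tree}
Let $n\ge n_0$, where
\begin{equation}\label{eq:n0}
n_0=(k+1)(1+m+\dots+m^s).
\end{equation}
Label $n_0$ of the standard basis vectors as $e_{w,i}$, with $|w|\le s$ and $0\le i\le k$. Let $A_je_{w,i}=e_{jw,i}$ for $|w|<s$, and let $A_j$ vanish on the other basis vectors. The cube with $v_i=e_{\emptyset,i}$ is $s$-free.
\end{example}

This one example shows that freeness is generic.

\begin{proposition}\label{prop:generic}
Fix $k,s,m$ and $n\ge n_0$. There is a proper algebraic set $\mathcal Z\subset(\R^{n\times n})^m$ such that, for every system outside $\mathcal Z$, the $s$-free tuples $(v_0,\dots,v_k)$ form a dense open set. If such a system is stable, every facet of $\mx$ contains an $s$-free $k$-cube. The cube can be taken rational if $L$ and $\Gamma_\mx$ are rational.
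\end{proposition}
\begin{proof}
Consider the matrix with columns $A_wv_i$. Choose a maximal minor $M(A,v)$ that is nonzero in Example~\ref{ex:tree}, and let $v^0$ be the tuple used there. Put $\mathcal Z=\{A\mid M(A,v^0)=0\}$. For $A\notin\mathcal Z$ the polynomial $M(A,\cdot)$ is nonzero, which gives the first claim.

Let the facet lie in $\{\ell^\top x=\Gamma_\mx\}$. Choose a free tuple with $v_0$ interior to the cone over the facet, and rescale $v_0$ onto the facet. For $i\ge1$, replace $v_i$ by $\varepsilon(v_i-(\ell^\top v_i/\Gamma_\mx)v_0)$. These changes of basis preserve freeness, and for small $\varepsilon>0$ the cube lies in the facet. All choices can be rational.
\end{proof}

\begin{problem}\label{prob:main}
Given a stable system \eqref{eq:sys} and a $k$-cube $K$ in a facet of $\mx$, determine which sets occur as
\[
\Sec(\mr):=\{\theta\in[0,1]^k\mid v(\theta)\in\mx^S(\mr)\}
\]
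when $\mr$ ranges over the open polytopes in $\mx\setminus\md$, and when it ranges over the rational ones.
\end{problem}

We solve Prob.~\ref{prob:main} for all $s$-free cubes, where $s$ depends only on $k$.

\begin{remark}
Full-dimensional cubes cannot be universal. Indeed, $\mx^S(\mr)=\mx\cap O$, where $O$ is the union of the sets $g^{-1}\mr$ over transition matrices $g$ of duration at most $T_{\max}$. These convex open sets have bounded diameter and contain balls of a fixed radius. Thus $O$ has positive lower density at each of its boundary points. By the Lebesgue density theorem, its boundary has measure zero.
\end{remark}

\section{GENERATING THE SATISFYING SETS}\label{sec:gen}

We describe an open set successively by polynomials in frequencies, by forms, and by linear functions of the state. Let
\[
\Omega=\{4\pi^2\nu^2\mid \nu=1,2,\dots\}.
\]
For a list $p=(p_1,\dots,p_q)$ of polynomials in $\theta\in\R^k$ and $z\in\R^r$, put
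\[
U(p)=\{\theta\in[0,1]^k\mid \exists z\in\Omega^r\ \forall j:\ p_j(\theta,z)<0\}.
\]

\begin{example}\label{ex:intervals}
Let $k=r=1$, $p_1=1-\theta(z+1)$ and $p_2=\theta z-1$. Then $U(p)$ is the union of the infinitely many disjoint intervals $(\frac1{z+1},\frac1z)$, $z\in\Omega$.
\end{example}

\begin{proposition}\label{prop:dioph}
For each $k\ge1$ there are an integer $r$ and polynomials $p_1,\dots,p_{2k+3}\in\Z[\alpha,\theta,z]$, affine in $(\alpha,\theta)\in\R^{1+k}$, with the following property. Write $p^\alpha$ for the list obtained by fixing $\alpha$. Every open subset of $[0,1]^k$ equals $U(p^\alpha)$ for some $\alpha\in[0,1]$, and $U(p^\alpha)=U_N$ for $\alpha=2\cdot3^{-N}$.
\end{proposition}
\begin{proof}
For a set $J$ of positive integers, let $\alpha_J=\sum_{N\in J}2\cdot3^{-N}$. The intervals $[\alpha_J,\alpha_J+3^{-N}]$ with $J\subseteq\{1,\dots,N\}$ are at least $3^{-N}$ apart. Let $O_N$ be the open $3^{-N-1}$-neighborhood in $[0,1]$ of the union of those with $N\in J$. Then, for every $J$, we have $\alpha_J\in O_N$ if and only if $N\in J$.

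The set $W=\bigcup_NO_N\times U_N$ is effectively open in $[0,1]^{k+1}$, and its section at $\alpha_J$ is $\bigcup_{N\in J}U_N$. Every open set is such a union. It remains to describe $W$ by polynomials.

Write $\theta_0=\alpha$. Let $E$ consist of the $(a_0,\dots,a_k,b)\in\Z^{k+2}$ with $b>0$ for which the box $\{|b\theta_i-a_i|<1,\ 0\le i\le k\}$ lies in one of the boxes enumerated for $W$. The set $E$ is recursively enumerable, and its boxes have the same union as the enumerated ones. Take $Q$ from Thm.~\ref{thm:dprm}, and let $\xi=(a_0,\dots,a_k,b,\dots)$ list all its variables. A point of $[0,1]^{k+1}$ lies in $W$ if and only if some integer vector $\xi$ satisfies
\begin{equation}\label{eq:pm}
Q(\xi)^2-1\pm(b\theta_i-a_i)<0,\qquad 0\le i\le k,
\end{equation}
with both signs. Indeed, adding the two inequalities for one $i$ forces $Q(\xi)=0$.

Every integer $c$ equals $\nu^2+\nu'^2-\nu''^2$ for some positive integers $\nu,\nu',\nu''$. To see this, choose $\nu$ so that $\nu^2-c=2\nu'+1\ge3$, and take $\nu''=\nu'+1$. If $\xi$ has $l$ entries, put $r=3l+1$ and substitute
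\begin{equation}\label{eq:subst}
\xi_j=(z_{3j-2}+z_{3j-1}-z_{3j})/z_r
\end{equation}
in \eqref{eq:pm}. Clear denominators with a power of $z_r$, and add the polynomial $z_r-40$ to the list. On $\Omega^r$, this last polynomial is negative exactly when $z_r=4\pi^2$. In that case \eqref{eq:subst} ranges exactly over $\Z^l$.
\end{proof}

The next result is the central step. It makes the switching signal choose the point $z\in\Omega^r$.

\begin{proposition}\label{prop:freq}
Let $k\ge0$. Let $p_1,\dots,p_q$ be real polynomials, affine in $\theta$ and of degree at most $h$ in $z\in\R^r$. Put $d=4r(r+h+4)$. There are forms $H_j(\theta;\sigma,T)$ of degree $d$, with coefficients affine in $\theta$, such that
\begin{equation}\label{eq:UH}
U(p)=\{\theta\in[0,1]^k\mid\exists\sigma\ \forall j:\ H_j(\theta;\sigma,1)<0\}.
\end{equation}
If $p$ is rational, the $H_j$ are rational and computable from $p$.
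\end{proposition}
\begin{proof}
\emph{Step 1: the test.} Put $D=h+3$. For a bounded measurable $Y:[0,1]\to\R^r$, define positive measures $\mu_1,\dots,\mu_r$ on $\Omega$ by
\[
\mu_a(\{4\pi^2\nu^2\})=(2\pi\nu)^{-2D}\Big|\int_0^1Y_a(t)e^{-2\pi\im\nu t}dt\Big|^2 .
\]
Their moments of order at most $D-1$ are finite. Let $\mu=\mu_1\otimes\dots\otimes\mu_r$.

Let $C$ bound the sum of the absolute values of the coefficients of each $p_j$, and set
\[
P(z,z')=2C\,\|z-z'\|_2^2\,\Big(1+\sum_a(z_a+z_a')\Big)^h .
\]
Distinct points of $\Omega^r$ are at distance at least $1$. Hence
\begin{equation}\label{eq:pen}
|p_j(\theta,z)-p_j(\theta,z')|\le P(z,z')
\end{equation}
for $z,z'\in\Omega^r$ and $\theta\in[0,1]^k$. Define
\[
G_j(\theta,Y)=\iint\big[p_j(\theta,z')+P(z,z')\big]\,d\mu(z)\,d\mu(z').
\]
This is a linear combination, with coefficients affine in $\theta$, of products of $2r$ moments of order at most $D-1$.

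\emph{Step 2: the test is a form.} For a signal $\sigma$, let $y=S_1-\sum_{i\ge2}S_i$. Thus $y(0)=0$, and $y$ has slope $+1$ in mode $1$ and slope $-1$ otherwise. Take $Y=(y,y^2,\dots,y^r)$. For $b\ge1$, the Bernoulli polynomial $\mathsf B_{2b}\in\Q[t]$ satisfies
\[
\sum_{\nu\ge1}\frac{\cos2\pi\nu t}{(2\pi\nu)^{2b}}=\frac{(-1)^{b+1}}{2\,(2b)!}\mathsf B_{2b}(t),\qquad 0\le t\le1 .
\]
So for $1\le b\le D$, the moment of $\mu_a$ of order $D-b$ equals
\[
\frac{(-1)^{b+1}}{(2b)!}\int_0^1\!\!\int_0^t y(t)^ay(\tau)^a\,\mathsf B_{2b}(t-\tau)\,d\tau\,dt .
\]
Both $y$ and time are forms of degree $1$. By Prop.~\ref{prop:forms}, this moment is the value at $T=1$ of a sum of rational forms of degree at most $2r+2D+2$. Therefore $G_j(\theta,Y)$ is the value at $T=1$ of a sum of forms of degree at most $2r(2r+2D+2)=d$. Multiplying each of them by a power of $T$ gives a form $H_j$ of degree $d$ with $H_j(\theta;\sigma,1)=G_j(\theta,Y)$. This construction is rational and computable when $p$ is rational.

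\emph{Step 3: a signal gives a point of $\Omega^r$.} Suppose that $G_j(\theta,Y)<0$ for all $j$. Then the total mass $|\mu|$ is positive. An integrable function is somewhere at most its average, so some $z^*\in\Omega^r$ satisfies
\[
|\mu|\int P(z^*,z')\,d\mu(z')\le\iint P\,d\mu\,d\mu .
\]
This point does not depend on $j$. By \eqref{eq:pen}, for every $j$,
\begin{align*}
|\mu|^2p_j(\theta,z^*)&\le|\mu|\int[p_j(\theta,z')+P(z^*,z')]\,d\mu(z')\\
&\le G_j(\theta,Y)<0 .
\end{align*}
Hence $\theta\in U(p)$.

\emph{Step 4: a point of $\Omega^r$ gives a signal.} Suppose that $p_j(\theta,z^*)<0$ for all $j$, where $z^*_a=4\pi^2\nu_a^2$. The vectors $g_l=(l,l^2,\dots,l^r)$, $1\le l\le r$, are a basis of $\R^r$. For small $\delta>0$ we can therefore write
\[
Y(t):=\frac1{2r}\sum_lg_l+\delta\,(\cos2\pi\nu_at)_{a=1}^r=\sum_l\rho_l(t)g_l
\]
with continuous functions $\rho_l:[0,1]\to[0,1/r]$. For this $Y$, the measure $\mu$ is a positive point mass at $z^*$. Thus $G_j(\theta,Y)=|\mu|^2p_j(\theta,z^*)<0$ for all $j$.

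By dominated convergence, $G_j$ is continuous along uniformly bounded sequences whose Fourier coefficients converge. Call a scalar function $\psi$ \emph{good} if $G_j(\theta,(\psi,\dots,\psi^r))<0$ for all $j$.

Split $[0,1]$ into $N$ equal intervals. On each such interval $I$, let $\psi_N$ take the value $l$ on a subinterval of length $\int_I\rho_l$, for $1\le l\le r$, and the value $0$ on the rest. Then $\psi_N^a$ and $Y_a$ have the same integral over each $I$. So the Fourier coefficients converge, and $\psi_N$ is good for large $N$.

Approximating this step function, boundedly and almost everywhere, gives a good Lipschitz function $\psi$ with $\psi(0)=0$. Replacing $\psi$ by $\varepsilon\psi$ multiplies $\mu$ by a positive constant, so we may assume that $\psi$ is $1$-Lipschitz. It is then a uniform limit of polygonal functions that vanish at $0$ and have slopes $\pm1$. One of these is good, and it is the function $y$ of a signal that uses modes $1$ and $2$.
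\end{proof}

We now transfer the test to the given system. Stability is not needed for this step.

\begin{proposition}\label{prop:transfer}
Let $d\ge1$ and let $K$ be a $(d+1)$-free $k$-cube, $k\ge0$. There is $T_0>0$ with the following property. Let $H_1,\dots,H_q$ be any forms of degree $d$ with coefficients affine in $\theta$, and let $U$ be the right-hand side of \eqref{eq:UH}. There are $c_1,\dots,c_q\in\R^n$ such that the cone $\mathcal N=\{x\mid c_j^\top x<0\ \forall j\}$ satisfies, for $\theta\in[0,1]^k$ and $x(0)=v(\theta)$:
\begin{enumerate}
\item if $\theta\notin U$, then $x(T)\notin\mathcal N$ for all signals and all $T\in[0,T_0]$;
\item if $\theta\in U$, then for each sufficiently small $T>0$ some signal gives $x(T)\in\mathcal N$.
\end{enumerate}
The cone is nonempty and each $c_j$ vanishes on $K$. If the $A_i$, the $v_i$ and the forms are rational, the $c_j$ are rational and computable from them.
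\end{proposition}
\begin{proof}
By freeness, a linear function can take arbitrary values on the vectors $A_wv_i$ with $|w|\le d+1$. For $1\le j\le q$, choose $b_j$ so that $b_j^\top A_wv(\theta)$ is the coefficient of $S_w$ in $H_j$ when $|w|=d$, and is zero for the other words of length at most $d+1$. Choose $b_0$ so that $b_0^\top A_wv(\theta)$ equals $(d+1)!$ when $|w|=d+1$, and is zero for shorter words. By \eqref{eq:series}, for $T\le1$ and all signals,
\begin{align*}
|b_j^\top x(T)-H_j(\theta;\sigma,T)|&\le C_jT^{d+2},\\
|b_0^\top x(T)-T^{d+1}|&\le C_0T^{d+2}.
\end{align*}
Here $C_j$, $0\le j\le q$, is any positive integer that is at least $\|b_j\|_1\exp(\max_i\|A_i\|_\infty)\sum_i\|v_i\|_\infty$.

Put $T_0=1/(2C_0)$, which does not depend on the forms. For $T\le T_0$ we have $\frac12T^{d+1}\le b_0^\top x(T)\le\frac32T^{d+1}$. With $c_j=b_j+2C_jb_0$, it follows that
\begin{equation}\label{eq:sandwich}
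0\le c_j^\top x(T)-H_j(\theta;\sigma,T)\le4C_jT^{d+1}.
\end{equation}

Each $c_j$ vanishes on $K$. So if $x(T)\in\mathcal N$ with $T\le T_0$, then $T>0$, and $H_j(\theta;\sigma,T)<0$ for all $j$ by \eqref{eq:sandwich}. By \eqref{eq:scale}, $\theta\in U$. This proves 1).

Conversely, let $H_j(\theta;\sigma,1)\le-\varepsilon<0$ for all $j$. Under the signal $\sigma(\cdot/T)$ we get $c_j^\top x(T)\le-\varepsilon T^d+4C_jT^{d+1}$, which is negative for small $T$. This proves 2).

Finally, $-A_wv_0\in\mathcal N$ when $|w|=d+1$. For rational data, the $b_j$ are found by solving rational linear equations.
\end{proof}

It remains to exclude visits to $\mathcal N$ after time $T_0$, and here we use the Lyapunov function. Suppose that $K$ lies in the facet $\{\ell^\top x=\Gamma_\mx\}$ of $\mx$, where $\pm\ell^\top$ is a row of $L$. Choose a rational $\Gamma$ with $\max(\Gamma_\md,e^{-\gamma T_0}\Gamma_\mx)<\Gamma<\Gamma_\mx$, and define the \emph{cap}
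\begin{equation}\label{eq:cap}
\mc=\{x\mid V(x)<\Gamma_\mx,\ \ell^\top x>\Gamma\}.
\end{equation}
Alg.~\ref{alg:main} summarizes the construction.

\begin{algorithm}[h]
\caption{Construction of the observed region}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A list $p$ as in Prop.~\ref{prop:freq}, a stable system, and a $(d+1)$-free cube in a facet of $\mx$, where $d=4r(r+h+4)$.
\STATE Obtain $H_1,\dots,H_q$ from Prop.~\ref{prop:freq}.
\STATE Obtain $T_0$ and $\mathcal N$ from Prop.~\ref{prop:transfer}.
\STATE Return $\mr=\mc\cap\mathcal N$, with $\mc$ as in \eqref{eq:cap}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Alg.~\ref{alg:main} returns an open polytope $\mr\subseteq\mx\setminus\md$ with $\Sec(\mr)=U(p)$.
\end{proposition}
\begin{proof}
Since $\ell^\top x\le V(x)$, we have $\mc\subseteq\mx\setminus\md$. For small $\varepsilon>0$, the point $(1-\varepsilon)v_0$ lies in $\mc$ and all $c_j$ vanish on it. Adding a small element of $\mathcal N$ gives a point of $\mr$, so $\mr$ is nonempty.

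Let $x(0)\in K$. If $x(T)\in\mc$, then $\Gamma<e^{-\gamma T}\Gamma_\mx$ by \eqref{eq:lf}, so $T<T_0$. Conversely, $x(T)\in\mc$ for all sufficiently small $T>0$, uniformly in the signal. The claim now follows from Props.~\ref{prop:freq} and~\ref{prop:transfer}.
\end{proof}

\begin{theorem}\label{thm:main}
For each $k\ge1$ there is an integer $s=s(k)$ with the following property. Let \eqref{eq:sys} be stable, and let $K$ be an $s$-free $k$-cube in a facet of $\mx$.
\begin{enumerate}
\item The sets $\Sec(\mr)$, for open polytopes $\mr\subseteq\mx\setminus\md$, are exactly the open subsets of $[0,1]^k$.
\item If the data are rational, the sets $\Sec(\mr)$ with $\mr$ rational are exactly the effectively open subsets of $[0,1]^k$. A polytope with $\Sec(\mr)=U_N$ is computable from $N$.
\end{enumerate}
In both cases it suffices to cut one fixed cap by $2k+3$ half-spaces. If $n\ge n_0$ as in \eqref{eq:n0}, such cubes exist for every stable system outside a proper algebraic set.
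\end{theorem}
\begin{proof}
Take $r$ and the polynomials from Prop.~\ref{prop:dioph}, and let $h$ bound their degrees in $z$. Put $s=4r(r+h+4)+1$. Applying Alg.~\ref{alg:main} to $p^\alpha$ realizes every open set. For rational data and $\alpha=2\cdot3^{-N}$, it computes a rational polytope that realizes $U_N$. The cap does not depend on $\alpha$.

Conversely, $\mr$ is open, so it suffices to consider signals with rational switching times and rational duration. Hence $\Sec(\mr)$ is the union of the open sets $\{\theta\mid gv(\theta)\in\mr\}$ over the corresponding transition matrices $g$. For rational data, these matrices can be computed to any precision. We can therefore enumerate the rational boxes all of whose vertices are mapped into $\mr$ by a single map $\theta\mapsto gv(\theta)$. By convexity and openness of $\mr$, their union meets $[0,1]^k$ exactly in $\Sec(\mr)$.

The last claim is Prop.~\ref{prop:generic}.
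\end{proof}

\begin{remark}
By complementation, the sections of the verification sets $\mx^{AS}(\mr)$ are exactly the compact subsets of $[0,1]^k$. The cube $K$ lies on the boundary of the polytopes we construct, and the signals that reach them switch quickly. The theorem makes no claim about perturbed observations or about signals with a dwell time.
\end{remark}

\section{ABSTRACTION AND VERIFICATION}\label{sec:verif}

The results of this section need only a free segment or a free state. By Prop.~\ref{prop:generic}, in high enough dimension these exist for every system outside a proper algebraic set.

\subsection{Finite bisimulations}

\begin{proposition}\label{prop:nobis}
Let \eqref{eq:sys} be stable, and let a facet of $\mx$ contain a $25$-free $1$-cube. There is an open polytope $\mr\subseteq\mx\setminus\md$, rational if the data are, such that $\mathcal T_e(\mr)$ has no finite bisimulation.
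\end{proposition}
\begin{proof}
Apply Alg.~\ref{alg:main} to Example~\ref{ex:intervals}, where $r=h=1$ and $d=24$. Then $\Sec(\mr)$ has infinitely many connected components.

Suppose that a bisimulation has $N$ classes. A shortest path in the quotient lifts to $\mathcal T_e(\mr)$, so every state of $\mx^S(\mr)$ reaches $\mr$ in at most $N$ transitions. Thus $\theta\in\Sec(\mr)$ if and only if
\[
e^{t_NA_{i_N}}\cdots e^{t_1A_{i_1}}v(\theta)\in\mr
\]
for some $i_1,\dots,i_N\in\Sigma$ and $t_1,\dots,t_N\in[0,T_{\max}]$. Then $\Sec(\mr)$ is definable in $\R_{\rm an}$ and has finitely many components, a contradiction.
\end{proof}

\subsection{Verification under arbitrary switching}

\begin{problem}\label{prob:verif}
Fix a rational system \eqref{eq:sys}, a state $x_0\in\Q^n$ and a horizon $T>0$. Given $c\in\Q^n$, decide whether $c^\top x(t)\ge0$ on $[0,T]$ for all trajectories from $x_0$.
\end{problem}

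\begin{theorem}\label{thm:undec}
There is an absolute constant $s_0$ with the following property. Let \eqref{eq:sys} be rational and let $x_0\in\Q^n$ be $s_0$-free.
\begin{enumerate}
\item Prob.~\ref{prob:verif} is undecidable for each sufficiently small $T>0$.
\item If the system is stable, the data are rational and $V(x_0)=\Gamma_\mx$, it is undecidable whether $x_0\in\mx^S(\mr)$ for a given rational open polytope $\mr\subseteq\mx\setminus\md$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Thm.~\ref{thm:dprm}, there is an integer polynomial $Q$ such that the $N$-th program halts if and only if $Q(N,\xi)=0$ has an integer solution. Substitute \eqref{eq:subst} in
\[
Q(N,\xi)^2+z_r-40,
\]
and clear denominators with a fixed power of $z_r$. This gives polynomials $p^N(z)$ whose number of variables $r$ and degree bound $h$ do not depend on $N$.

Let $z\in\Omega^r$. If $z_r\ne4\pi^2$, then $p^N(z)>0$. If $z_r=4\pi^2$, then $\xi$ is an integer vector and $-1<z_r-40<0$. In this case $p^N(z)<0$ exactly when $Q(N,\xi)=0$. So $p^N$ takes a negative value on $\Omega^r$ if and only if the $N$-th program halts.

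Put $s_0=4r(r+h+4)+1$. Apply Props.~\ref{prop:freq} and~\ref{prop:transfer} with $k=0$ and $q=1$. They compute a vector $c$ for which the answer to Prob.~\ref{prob:verif}, for any $T\in(0,T_0]$, is negative exactly when the program halts. Since $T_0$ does not depend on $N$, this proves 1). Prop.~\ref{prop:alg} gives 2).
\end{proof}

The method of \cite{GDLB} applies to the sampled system with modes $\exp(2^{-N}A_i)$. Let $\mx^S_N(\mr)$ be its satisfying set for $\mathsf F\,\mr$. These sets increase with $N$. Since $\mr$ is open, their union is $\mx^S(\mr)$. There is, however, no computable rule for when to stop refining.

\begin{proposition}
Under the assumptions of part 2) of Thm.~\ref{thm:undec}, there is no computable function $N(\mr)$ such that $x_0\in\mx^S(\mr)$ implies $x_0\in\mx^S_{N(\mr)}(\mr)$.
\end{proposition}
\begin{proof}
The horizon is bounded by $T_{\max}$, so membership of $x_0$ in $\mx^S_N(\mr)$ depends on the signs of finitely many real numbers. Each has the form $\sum_j\beta_je^{\alpha_j}$, with algebraic $\beta_j$ and distinct algebraic $\alpha_j$ that can be computed. By the Lindemann--Weierstrass theorem, such a number is zero only if all $\beta_j$ are zero. Otherwise its sign is found by approximation. So this membership is decidable, and a computable $N(\mr)$ would contradict Thm.~\ref{thm:undec}.
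\end{proof}

\section{TRANSITION MATRICES FROM DIMENSION FOUR ON}\label{sec:four}

The integer frequencies are visible in much smaller systems if we look at the whole transition matrix. Let $m=2$, $A=(A_1+A_2)/2$ and $B=(A_1-A_2)/2$. Let $\mg_T\subset\R^{n\times n}$ be the set of transition matrices of \eqref{eq:sys} over $[0,T]$. Its closure consists of the transition matrices $g_u$ of $\dot x=(A+uB)x$, with $u:[0,T]\to[-1,1]$ measurable \cite{Sus}.

Assume that $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n\in\mathbb C$. Write $B_{ab}$ for the entries of $B$ in an eigenbasis of $A$, and put
\[
d_{ab}=\lambda_a-\lambda_b,\qquad f_a(\eta)=\sum_b\frac{B_{ab}B_{ba}\,d_{ab}}{1+\eta\,d_{ab}^2}.
\]
If $\int_0^Tu=0$, let $y$ be the $T$-periodic primitive of $u$ with mean zero. It is $1$-Lipschitz, and $\|y\|_\infty\le T$. Write $y=\sum_{\nu\ne0}\hat y_\nu e^{\im\omega_\nu t}$, where $\omega_\nu=2\pi\nu/T$. For $\nu\ge1$, put $w_\nu=2|\hat y_\nu|^2$ and $\eta_\nu=\omega_\nu^{-2}$. Then
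\[
\|y\|^2:=\frac1T\int_0^Ty^2=\sum_{\nu\ge1}w_\nu .
\]
In this section, implied constants depend only on $A$ and $B$.

\begin{proposition}\label{prop:floquet}
For small $T$ and $\int_0^Tu=0$, the eigenvalues of $g_u$ are $e^{T(\lambda_a+\delta_a)}$, $1\le a\le n$, where
\[
\delta_a=\sum_{\nu\ge1}w_\nu f_a(\eta_\nu)+O(\|y\|_\infty\|y\|^2).
\]
\end{proposition}
\begin{proof}
The periodic substitution $x=e^{yB}\xi$ preserves the eigenvalues of the transition matrix. It gives $\dot\xi=(A+E(t))\xi$, where
\[
E=y[A,B]+\tfrac12y^2[[A,B],B]+O(|y|^3).
\]
Declare the eigenbasis $e_1,\dots,e_n$ of $A$ orthonormal, and work in $L^2(\R/T\Z;\mathbb C^n)$ with normalized measure. The operator $\Lambda=A-d/dt$ has the orthonormal eigenbasis $e^{\im\omega_\nu t}e_b$, $\nu\in\Z$, with eigenvalues $\lambda_b-\im\omega_\nu$. Fix $a$. For small $T$, all other eigenvalues are at distance at least $\kappa=\min_{b\ne b'}|d_{bb'}|$ from $\lambda_a$. Also, multiplication by $E$ has norm at most $\kappa/4$.

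Let $\Pi$ be the orthogonal projection onto the complement of the constant function $e_a$. For $|\delta|\le\kappa/4$, the operator $R(\delta)=(\lambda_a+\delta-\Lambda-\Pi E\Pi)^{-1}$ exists on the range of $\Pi$ and has norm at most $2/\kappa$. Consider the equation
\begin{equation}\label{eq:schur}
\delta=\langle Ee_a,e_a\rangle+\langle R(\delta)\Pi Ee_a,E^*e_a\rangle .
\end{equation}
Its right-hand side is continuous in $\delta$. It is $O(\|y\|^2)$, because $y$ has mean zero and $Ee_a$ and $E^*e_a$ have norm $O(\|y\|)$. For small $T$, Brouwer's theorem gives a solution $\delta_a=O(\|y\|^2)$ with $|\delta_a|\le\kappa/4$.

The nonzero periodic function $\phi=e_a+R(\delta_a)\Pi Ee_a$ satisfies $(\Lambda+E)\phi=(\lambda_a+\delta_a)\phi$. Hence $e^{(\lambda_a+\delta_a)t}\phi(t)$ solves the differential equation, and $e^{T(\lambda_a+\delta_a)}$ is an eigenvalue of $g_u$. For small $T$ these $n$ numbers are distinct, so they are all the eigenvalues.

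We evaluate \eqref{eq:schur} up to $O(\|y\|_\infty\|y\|^2)$. Since $[A,B]_{ab}=d_{ab}B_{ab}$, the first term is $\|y\|^2\sum_bd_{ab}B_{ab}B_{ba}$. In the second term, we may replace $E$ by $y[A,B]$. We may also replace $R(\delta_a)$ by $(\lambda_a-\Lambda)^{-1}$, from which it differs by $O(\|y\|_\infty)$. The result is
\[
-\sum_{\nu\ne0}\sum_b\frac{|\hat y_\nu|^2d_{ab}^2B_{ab}B_{ba}}{d_{ab}+\im\omega_\nu}
=-\sum_{\nu\ge1}\sum_b\frac{w_\nu d_{ab}^3B_{ab}B_{ba}}{d_{ab}^2+\omega_\nu^2}.
\]
Adding the two terms gives $\sum_\nu w_\nu f_a(\eta_\nu)$.
\end{proof}

Write $\ad_A(B)=[A,B]$, and let
\[
\Delta=\det\big[\tr\big(A^j\,\ad_A^{2l+1}(B)\,B\big)\big]_{j=1,2,3;\ l=0,1,2}.
\]

\begin{theorem}\label{thm:four}
Suppose that $A$ has distinct eigenvalues, $\tr B\ne0$ and $\Delta\ne0$. Then, for every sufficiently small $T>0$, the set $\mg_T$ defines $\Z$. In particular, it is not definable in any o-minimal expansion of the real field. For each $n\ge4$, the hypotheses hold for all pairs outside a proper algebraic set.
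\end{theorem}
\begin{proof}
Let $\varphi_T(\lambda)=(e^{T\lambda}-1)/T$, which is entire in $(T,\lambda)$ with $\varphi_0(\lambda)=\lambda$. Define a polynomial map $\Xi:\R^{n\times n}\to\R^3$ by
\[
\Xi_j(g)=\frac{\tr\big[((g-I)/T)^{j+1}-\varphi_T(A)^{j+1}\big]}{j+1},\quad j=1,2,3.
\]
By Prop.~\ref{prop:floquet}, when $\int_0^Tu=0$,
\begin{equation}\label{eq:Xi}
\Xi(g_u)=\sum_{\nu\ge1}w_\nu F(T,\eta_\nu)+O(\|y\|_\infty\|y\|^2),
\end{equation}
where
\begin{align*}
F_j(T,\eta)&=\sum_a\varphi_T(\lambda_a)^je^{T\lambda_a}f_a(\eta)\\
&=\tr\big[\varphi_T(A)^je^{TA}\big(\ad_A(1+\eta\,\ad_A^2)^{-1}B\big)B\big].
\end{align*}
The map $F$ is real, analytic near $(0,0)$, and rational in $\eta$. The coefficient of $\eta^l$ in $F_j(0,\eta)$ is $(-1)^l\tr(A^j\ad_A^{2l+1}(B)B)$. Since $\Delta\ne0$, a fixed linear change of coordinates in $\R^3$ gives
\[
F(0,\eta)=(1,\eta,\eta^2)+O(\eta^3).
\]
We apply the same change to $\Xi$.

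Fix a small $T$, so that $\eta_1=T^2/(4\pi^2)$ is small as well. By continuity, $F_1(T,\cdot)\ge1/2$ on $[0,\eta_1]$. For the same reason, $\eta\mapsto(F_2/F_1,F_3/F_1)$ is an injective parametrization of the graph of a strictly convex function there. By \eqref{eq:Xi} and $\|y\|_\infty\le T$, we also have
\begin{equation}\label{eq:coer}
\Xi_1(g_u)\ge\|y\|^2/4 .
\end{equation}

Since $\det g_u=\exp(T\,\tr A+\tr B\int_0^Tu)$, the set
\[
Z=\{\Xi(g)\mid g\in\overline{\mg_T},\ \det g=e^{T\,\tr A}\}
\]
consists of the points $\Xi(g_u)$ with $\int_0^Tu=0$. Let $\mathcal K$ be its tangent cone at $0$, that is, the closed set of all limits of $t_N\zeta_N$ with $t_N>0$, $\zeta_N\in Z$ and $\zeta_N\to0$. The set $\mg_T$ defines $\mathcal K$.

We claim that $\mathcal K$ is the closed convex cone generated by the vectors $F(T,\eta_\nu)$. Given finitely many weights $\beta_\nu\ge0$, take $y=\varepsilon\sum_\nu\sqrt{2\beta_\nu}\cos\omega_\nu t$ and $u=\dot y$. This control is admissible for small $\varepsilon$, and $\varepsilon^{-2}\Xi(g_u)\to\sum_\nu\beta_\nu F(T,\eta_\nu)$. This gives one inclusion.

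For the other, let $\zeta_N=\Xi(g_{u_N})\to0$ and let $t_N\zeta_N$ converge. By \eqref{eq:coer}, $\|y_N\|\to0$ and $t_N\|y_N\|^2$ is bounded. The $y_N$ are $1$-Lipschitz, so $\|y_N\|_\infty\to0$. Hence $t_N$ times the error in \eqref{eq:Xi} tends to zero, which proves the claim.

A point of a strictly convex arc lies in the convex hull of a compact subset of the arc only if it belongs to that subset. So for $\eta\in(0,\eta_1]$, we have $F(T,\eta)\in\mathcal K$ if and only if $\eta$ is one of the $\eta_\nu$. Therefore
\[
\{t\ge1\mid F(T,\eta_1/t^2)\in\mathcal K\}=\{1,2,3,\dots\}.
\]
As $F(T,\cdot)$ is a rational function, $\mg_T$ defines $\Z$.

The hypotheses say that three polynomials in $(A_1,A_2)$ do not vanish, so one example in each dimension $n\ge4$ proves the last claim. Take $A=\mathrm{diag}(0,1,\dots,n-1)$. Let $B_{1b}=B_{b1}=1$ for $b\le4$, and let the other entries of $B$ be zero. Then $\tr B=1$, and the matrix defining $\Delta$ has entries $\sum_{a=1}^3a^j\,a^{2l+1}$. It is a product of two invertible matrices of Vandermonde type.
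\end{proof}

\begin{example}
Take $n=4$ and the matrices $A,B$ from the end of the proof. The modes $A\pm B-5I$ have the Lyapunov function $\|x\|_\infty$ with rate $1$. Subtracting $5I$ only rescales $\mg_T$, so the transition matrices of this stable system over any short time define $\Z$.
\end{example}

\section{Conclusions}\label{sec:concl}

The finite abstraction of \cite{GDLB} has no exact counterpart for arbitrary switching in continuous time, and restricting to generic dynamics does not restore one. For a generic stable system of high dimension, sections of the satisfying sets realize all open sets, and exactly the effectively open ones when the data are rational. Each such rational system has an undecidable verification problem of its own. The short-time transition matrices of a generic pair of modes define the integers in every dimension $n\ge4$. We do not know whether this holds for $n=3$, nor the least dimension in which undecidability is generic.

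\end{document}
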